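\documentclass{amsart}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,hyperref}

\renewcommand{\Gamma}{\varGamma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ox}{\otimes}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}

\begin{document}

\title{Chain Reactions in Flip Graphs for Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  We determine asymptotically how many multiplications can be saved with a given number of flips in
  the flip graph of Kauers and Moosbauer. Over every field, a path that starts at the standard
  algorithm of any format and contains $3n-2$ flips saves at most $n^3-n^\omega$ multiplications,
  where $\omega$ is the matrix multiplication exponent. Conversely, for $n\times n$ matrices, at most
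  $3n-2$ flips followed by nothing but reductions lead from the standard algorithm to a scheme of
  rank $n^{\omega+o(1)}$. The construction uses reductions in their original generality, based on
  arbitrary linear relations. If reductions may only merge two terms, $f$ flips save at most $10f$
  multiplications.
\end{abstract}

\maketitle

\section{Introduction}

Getting rid of one multiplication takes eight steps. This is the distance between the standard
algorithm for $2\times2$ matrices and Strassen's algorithm~\cite{St} in the flip graph over~$\Z_2$,
as computed by Kauers and Moosbauer~\cite{KM}. The vertices of this graph are matrix multiplication
schemes. Its edges are flips, which preserve the rank, and reductions, which lower it by one. Random
walks in the graph and its variants have produced record schemes for several small
formats~\cite{KM,AIH,MP,MGLM}. These walks spend nearly all their time on flips and only rarely
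meet a reduction.

Theoretical work has mostly been concerned with the existence of paths. The flip graph is weakly
connected~\cite{KM}, and over $\Z_2$ it becomes strongly connected when certain edges that raise the
rank are added~\cite{AIH,MGLM}. The result closest to ours is due to Chen and Kauers~\cite{CK}. For
the multiplication of polynomials of degrees $n$ and $m$ over a sufficiently large field, they give a
path from the standard algorithm to an optimal one with $nm$ reductions and at most $nm(2n+2m+1)$
flips. Here too, there are many flips for each reduction.

We ask whether this has to be so. How many multiplications can be saved with $f$ flips? Let
$\sigma(f)$ be the largest number of reductions on a path that starts at the standard algorithm of
some format and contains at most $f$ flips. One might expect $\sigma$ to grow linearly. We show that
over every field $\sigma(f)\sim f^3/27$, and that the error term is governed by the matrix
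multiplication exponent $\omega$ of the field:
\[
  \sigma(3n-2)=n^3-n^{\omega+o(1)}.
\]
The paths that attain this bound have a simple shape. Starting from the standard algorithm for
$n\times n$ matrices, at most $3n-2$ flips lead to a scheme from which reductions alone lead down to
rank $n^{\omega+o(1)}$. We also obtain an asymptotic counterpart of the number eight above. The
length $D(s)$ of a shortest path, in any format, from the standard algorithm to a scheme with $s$
multiplications less satisfies
\[
  s+3s^{1/3}+s^{(\omega-2)/3}-2\ \le\ D(s)\ \le\ s+3s^{1/3}+s^{(\omega-2)/3+o(1)}.
\]

These results refer to reductions as defined in~\cite{KM}, where any linear relation among terms
with a common factor may be used, and our paths use relations that are not minimal. Some later papers
only allow merging two terms that agree in two factors~\cite{CK,MP}. As remarked in~\cite{MP}, a
general reduction can be replaced by some flips and a merge. For our question, however, the two
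notions are far apart: with merges only, $f$ flips save at most $10f$ multiplications. Reaching rank
$o(n^3)$ then takes $\Omega(n^3)$ flips instead of $(3+o(1))n$. The constants in our construction are
astronomical, and it yields no new bound on $\omega$ or on the rank of any format.

After fixing the definitions in Sect.~\ref{sec:def}, we prove the upper bounds in
Sect.~\ref{sec:upper}. In Sect.~\ref{sec:sim}, we show that reductions can simulate steps that raise
the rank if they may consume a reserve of redundant terms. In Sect.~\ref{sec:cheap}, we use
trilinear aggregation~\cite{Pan} to create many redundant terms with few such steps. The reserve can
therefore be refilled faster than it is consumed, and in Sect.~\ref{sec:chain} we start the resulting
chain reaction.

\section{Flips and Reductions}\label{sec:def}

Let $K$ be any field, and let $U,V,W$ be vector spaces over~$K$. A \emph{term} is a nonzero tensor
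$A\ox B\ox\Gamma\in U\ox V\ox W$. We move scalars freely between its factors. A \emph{line} is the
set of all terms in which two factors are prescribed, such as $A\ox B\ox *$. Lines come in three
directions. For a set $X$ of vectors, we write $A\ox B\ox X$ for $\{A\ox B\ox x\mid x\in X\}$.

For matrix multiplication, $U,V,W$ have the bases $a_{i,j}$, $b_{j,k}$, $c_{k,i}$, and we write
\[
  [i,j,k]=a_{i,j}\ox b_{j,k}\ox c_{k,i}.
\]
The \emph{standard algorithm} of format $(n,m,p)$ is the set of the $nmp$ terms $[i,j,k]$. A
\emph{scheme} is a finite set of terms with the same sum, and its \emph{rank} is its cardinality. We
abbreviate format $(n,n,n)$ to \emph{size}~$n$. Of the exponent $\omega=\omega(K)$ we need the
following facts~\cite[Ch.~15]{BCS}. We have $2\le\omega<3$. Every scheme of format $(n,m,p)$ has rank
at least $(nmp)^{\omega/3}$. For every $\tau>\omega$ there is a scheme of some size $p\ge2$ and rank
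at most~$p^\tau$.

\begin{definition}[\cite{KM}]\label{def:steps}
  Let $S$ be a finite set of terms.
  \begin{enumerate}
  \item A \emph{flip} replaces two terms $A\ox B\ox\Gamma$ and $A\ox B'\ox\Gamma'$ of $S$ by
    $A\ox B\ox(\Gamma+\lambda\Gamma')$ and $A\ox(B'-\lambda B)\ox\Gamma'$, for some $\lambda\in K$.
  \item Let $A\ox B\ox\Gamma$ and $A\ox B_i\ox\Gamma_i$ ($i=1,\dots,r$) be distinct terms of $S$ with
    $B=\sum_i\beta_iB_i$. A \emph{reduction} removes the first term and replaces every $\Gamma_i$ by
    $\Gamma_i+\beta_i\Gamma$. We say that the first term is \emph{eliminated}. For $r=1$, the
    reduction is called a \emph{merge}.
  \end{enumerate}
  The three factors may be permuted arbitrarily. The result must consist of exactly $|S|$ and
  $|S|-1$ distinct nonzero terms, respectively.
\end{definition}

A \emph{path} is a sequence of flips and reductions. In~\cite{KM}, schemes are identified up to
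symmetry. As symmetries map flips to flips and reductions to reductions, this makes no difference for
$\sigma$ and~$D$.

\section{An Upper Bound}\label{sec:upper}

A flip can tie two indices together, or it can prepare a reduction, but it cannot do both. In order
to make this precise, we partition each of the three index sets into \emph{blocks}. A \emph{box} is a
triple $(X,Y,Z)$ of blocks, one from each partition, and its \emph{volume} is $|X||Y||Z|$. Let
$U_{XY}$ be the span of the $a_{i,j}$ with $i\in X$ and $j\in Y$, and define $V_{YZ}$ and $W_{ZX}$
likewise. A term \emph{belongs} to the box if it lies in $U_{XY}\ox V_{YZ}\ox W_{ZX}$.

Some boxes will be \emph{marked}. Let $\Phi$ be the number of marked boxes plus the sum of $|X|-1$
over all blocks $X$ of the three partitions. To \emph{join} two blocks $Z,Z'$ means to replace them
by their union, and to mark $(X,Y,Z\cup Z')$ whenever $(X,Y,Z)$ or $(X,Y,Z')$ was marked. This raises
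$\Phi$ by at most one. It does not raise $\Phi$ if both boxes were marked for some $X,Y$.

\begin{lemma}\label{lem:boxes}
  If a path with $f$ flips leads from the standard algorithm to $S$, then there are partitions and
  marks with $\Phi\le f$ such that the following hold:
  \begin{enumerate}
  \item Every term of $S$ belongs to a box.
  \item The number of terms $A\ox B\ox\Gamma\in S$ belonging to an unmarked box equals its volume.
    For these terms, the tensors $A\ox B$ are linearly independent, and so are the $A\ox\Gamma$ and
    the $B\ox\Gamma$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  For the standard algorithm, take singletons and no marks. Joining $Z$ and $Z'$ preserves both
  properties, because $V_{YZ}\cap V_{YZ'}=0$ and $W_{ZX}\cap W_{Z'X}=0$. We now follow the path. By
  symmetry, it suffices to consider steps in which the first factor is the common one.

  The two terms of a flip belong to boxes $(X,Y,Z)$ and $(X,Y,Z')$. If $Z=Z'$, we mark this box.
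  Otherwise we join $Z$ and~$Z'$. In both cases $\Phi$ grows by at most one. Suppose that the joined
  box is unmarked. The flip acts on the families $A\ox B$ and $A\ox\Gamma$ by elementary operations,
  so they remain independent. The family $B\ox\Gamma$ lies in
  $(V_{YZ}\ox W_{ZX})\oplus(V_{YZ'}\ox W_{Z'X})$ before the flip, and the flip only adds elements of
  $V_{YZ}\ox W_{Z'X}$ to it. So it remains independent as well.

  For a reduction, we may assume that all $\beta_i$ are nonzero. The terms involved belong to boxes
  $(X,Y,Z_1),\dots,(X,Y,Z_t)$. Projecting $B=\sum_i\beta_iB_i$ to $V_{YZ_l}$ gives a nontrivial
  relation among the tensors $A\ox B$ of the $l$th box. Hence all these boxes are marked, and we can
  join $Z_1,\dots,Z_t$ without raising~$\Phi$. The reduction then takes place within a marked box.
\end{proof}

\begin{theorem}\label{thm:upper}
  Let $f\ge1$ and $\nu=(f+2)/3$. In every format, a path that starts at the standard algorithm and
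  contains at most $f$ flips contains at most $\nu^3-\nu^\omega$ reductions.
\end{theorem}
\begin{proof}
  Apply Lemma~\ref{lem:boxes} to the end of the path. Let $v_1,\dots,v_h$ be the volumes of the
  marked boxes, and let $v$ be their sum. If $h=0$, there was no reduction, so let $h\ge1$. The terms
  belonging to a box $(X,Y,Z)$ form a scheme of format $(|X|,|Y|,|Z|)$. Since $\omega/3\le1$, the
  number of reductions is therefore at most
  \[
    \sum_{i=1}^h\bigl(v_i-v_i^{\omega/3}\bigr)\le v-v^{\omega/3}.
  \]
  The right side is increasing for $v\ge1$, so it remains to show $v\le\nu^3$.

  This claim only concerns block sizes and marks. Let $Z,Z'$ be two blocks of the same partition with
  $|Z|\ge|Z'|$. If $(X,Y,Z)$ and $(X,Y,Z')$ are both marked for some $X,Y$, we join $Z$ and~$Z'$.
  Otherwise we discard $Z'$ and move each mark from $(X,Y,Z')$ to $(X,Y,Z)$. Neither operation raises
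  $\Phi$ or lowers~$v$. Repeating this for all three partitions, we end with a single box $(X,Y,Z)$,
  which is marked. Then $|X|+|Y|+|Z|-2=\Phi\le f$, and so $v\le|X||Y||Z|\le\nu^3$.
\end{proof}

With merges only, much less can be achieved.

\begin{proposition}\label{prop:merge}
  A path that starts at the standard algorithm and consists of $f$ flips and some merges contains at
  most $10f$ merges.
\end{proposition}
\begin{proof}
  Call a term \emph{original} as long as it has not taken part in any step. Two original terms never
  lie on a common line, so they cannot be merged. The number of other terms grows by at most two in a
  flip, and it drops by one when two of them are merged. Hence there are at most $2f$ such merges.
  Together with the flips, they create at most $4f$ terms. In each of the remaining merges, one of
  these terms absorbs an original term, and it suffices to show that no term can do this three times
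  in a row.

  After absorbing $[i,j,k]$, the term has, say, the form $a_{i,j}\ox b_{j,k}\ox\Gamma$. The next
  original term lies on another line, so it is, say, $[i',j,k]$ with $i'\ne i$. The result is
  $(\lambda a_{i,j}+a_{i',j})\ox b_{j,k}\ox c_{k,i'}$ with $\lambda\ne0$. The only term of the standard
  algorithm that shares two factors with it is $[i',j,k]$, which is gone.
\end{proof}

\section{Simulation by Reductions}\label{sec:sim}

Suppose that a set contains the terms $A\ox B'\ox X$, where the elements of $X$ add up to zero. Then
these terms can be included in the relation of any reduction that has the common factor $A$ and adds
a vector $Z$ to second factors. This moves all of them to the line $A\ox(B'+Z)\ox*$. A single
reduction can thus transport arbitrarily many redundant terms. We build a simulation on this
observation.

As schemes are sets, we must make sure that redundant terms never coincide. For this purpose we take
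finite-dimensional spaces $U,V,W$ and enlarge each of them by infinitely many new basis vectors,
called \emph{indeterminates} and written $P,Q,R,\dots$. A term \emph{involves} a basis vector if one
of its factors has a nonzero coordinate there. Indeterminates will be removed in
Lemma~\ref{lem:special}.

\begin{definition}\label{def:moves}
  A \emph{bundle} is a set of at least three terms on a common line whose sum is zero. A \emph{move}
  is one of the following operations on a finite set of terms.
  \begin{enumerate}
  \item A reduction. Its \emph{weight} is zero.
  \item A \emph{shear} replaces some terms $A\ox B_i\ox x_i$ by terms $A\ox B_i\ox y_i$ with the same
    sum, without changing the cardinality of the set. The factors may be permuted. Its weight is the
    dimension of the span of the differences $y_i-x_i$.
  \item The \emph{insertion} of a bundle disjoint from the set, or the \emph{deletion} of a bundle
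    contained in it. Its weight is the size of the bundle.
  \end{enumerate}
  A \emph{derivation} is a sequence of moves, and its weight is the sum of their weights.
\end{definition}

For example, carrying a bundle from $A\ox B\ox*$ to $A'\ox B\ox*$ is a shear of weight at most one,
provided that it meets no other term. Two such shears carry it to any line of the same direction. A
bundle of the form $A\ox B\ox\{R_1,\dots,R_{r-1},-R_1-\dots-R_{r-1}\}$, or its analogue in another
direction, is called \emph{blank}. A derivation that takes place in a subspace $U'\ox V'\ox W'$,
enlarged by indeterminates of its own, remains valid in the presence of further terms outside this
subspace. We will use this without comment.

Now fix subspaces $U^\circ\subseteq U$, $V^\circ\subseteq V$, $W^\circ\subseteq W$ and a term
$T_0=A_0\ox B_0\ox\Gamma_0$ with factors in these subspaces. A vector is \emph{known} if it lies in
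the span of the respective subspace and the indeterminates. The three lines through $T_0$ are called
the \emph{axes}.

\begin{definition}\label{def:tank}
  A \emph{tank} is a disjoint union of bundles that lie on axes and have known factors. We write
  $S\xrightarrow{h}S'$ if there is a tank $F$ with $|F|\le h$ such that every term of $F$ involves an
  indeterminate not occurring in $S\cup S'$, and a sequence of reductions leads from $S\cup F$
  to~$S'$.
\end{definition}

We use two rules. First, $S\xrightarrow{h}S'\xrightarrow{h'}S''$ implies $S\xrightarrow{h+h'}S''$.
Indeed, we can rename the additional indeterminates of either tank so that they do not occur in the
other sequence, and then the second tank does not interfere with the first sequence. Second, if every
term of a tank $F$ involves an indeterminate not occurring in $S\cup S'$, then
$S\cup F\xrightarrow{h}S'$ implies $S\xrightarrow{h+|F|}S'$.

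\begin{lemma}\label{lem:moves}
  Let $S'$ arise from $S$ by a move of weight $w$, and let $T_0\in S\cap S'$. For a shear, assume
  that the common factor and the differences are known. For an insertion or a deletion, assume that
  the factors of the bundle are known. Then $S\xrightarrow{30w}S'$.
\end{lemma}
\begin{proof}
  For $w=0$ there is nothing to show. All indeterminates introduced below are new. A blank bundle on
  an axis whose indeterminates occur nowhere else can be \emph{discarded} by merging its terms one
  after the other into~$T_0$. On the third axis, for instance, $\Gamma_0$ becomes $\Gamma_0+R_1$,
  $\Gamma_0+R_1+R_2$, and so on, and finally $\Gamma_0$ again.

  \emph{Shears.} Let $e_1,\dots,e_w$ be a basis of the span of the differences, and write
  $y_i-x_i=\sum_k\beta_{ik}e_k$. As the sum is preserved, we have $\sum_i\beta_{ik}B_i=0$ for
  every~$k$. Let
  \[
    X=\{R_k,\ R_k',\ e_k-R_k-R_k'\mid k=1,\dots,w\}\cup\{P-e_1-\dots-e_w,\ Q,\ -P-Q\}.
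  \]
  For any $B\ne0$, we call the bundle $A\ox B\ox X$ a \emph{cartridge} for the shear. We claim that
  reductions lead from $S\cup(A\ox B\ox X)$ to $S'\cup(A\ox B\ox\{P,Q,-P-Q\})$.

  We eliminate first all $R_k$, then all $R_k'$, and then all $e_k-R_k-R_k'$. For a vector with
  index $k$ we use the relation $B=B+\sum_i\beta_{ik}B_i$, where the $B$ on the right belongs to the
  term that started as $A\ox B\ox(P-e_1-\dots-e_w)$. Altogether, this adds $\sum_k\beta_{ik}e_k$ to
  $x_i$ and $\sum_ke_k$ to that term, as required.

  It remains to check that the terms stay nonzero and distinct. The terms of the cartridge involve
  different nonempty sets of new indeterminates. In the first phase, substituting $R_k\mapsto0$ maps
  the other terms bijectively to $S$, and each remaining term of the cartridge involves an
  indeterminate that they do not involve. In the second and third phases, substituting
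  $R_k\mapsto e_k$ and $R'_k\mapsto0$ maps the other terms bijectively to $S'$, while each remaining
  term of the cartridge is mapped to zero or involves $P$ or~$Q$. This proves the claim.

  Now take a cartridge with $B=B_0$, but store it on the axis $A_0\ox B_0\ox*$. Carrying it to
  $A\ox B_0\ox*$ is a shear of weight at most one with the common factor~$B_0$. By the claim, this
  shear can be performed by a cartridge of six terms on the axis $*\ox B_0\ox\Gamma_0$. A second such
  cartridge carries the three leftover terms back. (If $A=A_0$, both are omitted.) Finally we discard
  the blank bundles that remain. The tank has at most $3w+15\le18w$ terms, and its factors are known.

  \emph{Insertions.} To insert $A\ox B\ox\{x_1,\dots,x_w\}$, put the bundle
  $A_0\ox B_0\ox\{R_i,\,x_i-R_i\mid i=1,\dots,w\}$ into the tank, carry it to $A\ox B\ox*$ by two
  shears, and merge its terms in pairs. This takes at most $2w+36\le30w$ terms.

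  \emph{Deletions.} Turn the bundle into a blank one by a shear of weight at most $w$, carry it to an
  axis by two more shears, and discard it. This takes at most $18w+36\le30w$ terms.
\end{proof}

Next we show that if two factors of a term are known, the third can be learned at constant cost.

\begin{lemma}\label{lem:learn}
  Let $S$ contain $T_0$ and a term $A\ox B\ox z$, where $A,B$ are known and $z\in W$. If
  $S\xrightarrow{h}S'$ holds with $W^\circ+\langle z\rangle$ in place of $W^\circ$, then
  $S\xrightarrow{h+210}S'$ holds with~$W^\circ$. The same is true for the other two factors.
\end{lemma}
\begin{proof}
  Let $F$ be the given tank. We may assume that $z\notin W^\circ$ and that $F$ has bundles on the third
  axis. Their terms are $A_0\ox B_0\ox(x_i+\beta_iz)$ with known $x_i$, and we have $\sum_ix_i=0$ and
  $\sum_i\beta_i=0$ over each bundle. Let $F^-$ arise from $F$ by writing a new indeterminate $R$ in
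  place of~$z$. This is a tank with respect to $W^\circ$, so it suffices to show
  $S\cup F^-\xrightarrow{210}S\cup F$.

  Carry the terms $A_0\ox B_0\ox(x_i+\beta_iR)$ to the line $A\ox B\ox*$ by two shears, and insert
  the bundle $A\ox B\ox\{-R,P,R-P\}$ with a new~$P$. On this line, merge $z$ and $-R$. Then eliminate
  $z-R$ by the relation $B=B+\sum_i\beta_iB$, which turns $P$ into $P+z-R$ and every $x_i+\beta_iR$
  into $x_i+\beta_iz$. Merge $P+z-R$ and $R-P$, which restores~$z$. Two more shears carry the terms
  of the tank back.

  The carried terms meet no other terms, because each $x_i$ involves an indeterminate that is
  different from $P$ and $R$ and does not occur in~$S$. The total weight is at most~$7$, and
  Lemma~\ref{lem:moves} applies to every move. In particular, the last two shears only require
  $A,B,A_0,B_0$ to be known.
\end{proof}

\begin{lemma}\label{lem:special}
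  Let $S\xrightarrow{h}S'$, where $S$ and $S'$ are nonempty and free of indeterminates. Suppose that
  $U^\circ,V^\circ,W^\circ$ have dimension at least $d$, and that $(|S|+h)^3<2^{d-1}$. Then there is a
  tank $F\subseteq U^\circ\ox V^\circ\ox W^\circ$ with $|F|\le h$ and $F\cap S=\emptyset$ such that
  reductions within $U\ox V\ox W$ lead from $S\cup F$ to~$S'$.
\end{lemma}
\begin{proof}
  We remove the indeterminates from the given sequence one at a time. Let $R$ be one of them, say in
  the third factor. For any two terms of the same set in the sequence, equal or not, consider the span
  of their third factors. This gives at most $(|S|+h)^3$ subspaces of dimension at most two. Each of
  them meets the affine space $R-W^\circ$, which does not contain zero, in at most an affine line.
  Fewer than $2^{d-1}$ affine lines cannot cover an affine space of dimension at least $d\ge2$ over
  any field. So there is some $x\in W^\circ$ such that $R-x$ lies in none of the subspaces. The
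  substitution $R\mapsto x$ has the kernel $\langle R-x\rangle$, so it keeps the terms of every set
  nonzero and distinct. Being linear, it maps reductions to reductions and tanks to tanks.
\end{proof}

Informally, Lemmas~\ref{lem:moves} and~\ref{lem:special} say that the weight of a derivation is, up
to a constant, a sufficient number of redundant terms for replacing it by reductions.

\section{Derivations of Small Weight}\label{sec:cheap}

We need a derivation that creates many more redundant terms than it costs. We obtain it from Pan's
trilinear aggregation~\cite{Pan}, applied to many products at once, in the spirit of the algorithms
of Brockett and Dobkin~\cite{BD}. The underlying identity is of a classical kind. What matters here
is that one reduction aggregates a whole row of terms. A \emph{stack} is a set of $g$ terms on a line
whose free factors are $g$ different basis vectors.

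\begin{lemma}\label{lem:agg}
  Let $g\ge3$ and $q=3g^g$. There is a derivation of weight $6q^3/g$ from the standard algorithm of
  size $q$ to a scheme consisting of $q^3/(3g)$ stacks in each of the three directions and $2q^3/g$
  other terms. The stacks can be merged in any order, each into one term. The resulting scheme $G$
  has rank $3q^3/g$, and no two of its terms are proportional.
\end{lemma}
\begin{proof}
  We first consider a \emph{team} of $g$ standard algorithms of format $(g^{g-1},g^2,g^{g-1})$ that
  have no basis vectors in common. We index the terms of each by pairs $u,v\in\{1,\dots,g\}^g$. In
  the $l$th algorithm, the first index is $(v_k)_{k\ne l}$, the second is $(u_l,v_l)$, and the third
  is $(u_k)_{k\ne l}$. Write the corresponding term as $a_l\ox b_l\ox c_l$. Then $a_l$ depends exactly
  on $v$ and $u_l$, and $b_l$ depends exactly on $u$ and $v_l$, while $c_l$ depends neither on $u_l$
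  nor on~$v_l$. Set
  \[
    A=a_1+\dots+a_g,\qquad B=b_1+\dots+b_g.
  \]
  Note that $A-a_l$ does not depend on $u_l$, and $B-b_l$ does not depend on~$v_l$.

  For every $l$ and every choice of all coordinates except $u_l$, let
  \[
    T=(A-a_l)\ox\Bigl(\sum_{u_l}b_l\Bigr)\ox c_l.
  \]
  Insert the bundle obtained from $T$ by replacing $c_l$ with $\{c_l,R,-c_l-R\}$. Eliminate $T$, which
  turns the $g$ terms $a_l\ox b_l\ox c_l$ into $A\ox b_l\ox c_l$, and merge the other two new terms
  into~$-T$. When this is finished, proceed in the same way with
  \[
    T'=\Bigl(\sum_{v_l}A\Bigr)\ox(B-b_l)\ox c_l,
  \]
  for every $l$ and every choice of all coordinates except~$v_l$. This turns all terms
  $A\ox b_l\ox c_l$ into $A\ox B\ox c_l$. We obtain $g^{2g}$ stacks, one for each $(u,v)$, and
  $2g^{2g}$ terms $-T$ and $-T'$. The weight is $6g^{2g}$.

  In the five kinds of terms $a_l\ox b_l\ox c_l$, $A\ox b_l\ox c_l$, $A\ox B\ox c_l$, $T$, and $T'$,
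  the first two factors involve $(1,1)$, $(g,1)$, $(g,g)$, $(g-1,g)$, and $(g^2,g-1)$ basis vectors,
  respectively. Within each kind, the basis vectors involved determine $l$ and all coordinates that
  are not summed over. Also, $A$ determines $(u,v)$. Hence no two of these terms present at the same
  time are proportional, and this remains true while stacks are merged.

  It remains to divide the standard algorithm of size $g^g$ into teams. Cut the first and third
  index sets into $g$ intervals $X_l$ and $Z_l$ of length $g^{g-1}$, with $l$ taken modulo~$g$. Cut
  the second index set into pieces of length $g^3$, and each piece into $g$ intervals $Y_l$ of
  length~$g^2$. For each piece and all $\alpha,\beta$ modulo $g$, the $g$ boxes
  $(X_{l+\alpha},Y_l,Z_{l+\beta})$ form a team. The standard algorithm of size $q$ consists of $27$
  cubes of size $g^g$. We treat nine of them in this way and nine with each of the two cyclic shifts
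  of the factors. For any two teams there is a factor in which they have no basis vector in common,
  so they do not interfere.
\end{proof}

We use the following \emph{block step}. Suppose that a derivation of weight $L$ leads from the
standard algorithm of size $p$ to a scheme $H$ without indeterminates and without proportional terms.
In the standard algorithm of size $m$, apply it to each of the $\lfloor m/p\rfloor^3$ cubes of $p$
consecutive indices. The weight is at most $L(m/p)^3$, and at most $3pm^2$ terms are left over. For
$A\ox B\ox\Gamma\in H$, let $A_{i,j}\ox B_{j,k}\ox\Gamma_{k,i}$ be its copy in the cube with number
$(i,j,k)$. The $A_{i,j}$ are linearly independent, and so are the $B_{j,k}$ and the~$\Gamma_{k,i}$.
Hence these terms form a copy of the standard algorithm of size $\lfloor m/p\rfloor$. We get $|H|$
such copies. As the terms of $H$ are not proportional, the space
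$\langle A_{i,j}\rangle\ox\langle B_{j,k}\rangle\ox\langle\Gamma_{k,i}\rangle$ of a copy has no term
in common with the space of another copy, and it contains no leftover term. So the copies can be
processed further independently.

\begin{lemma}\label{lem:fast}
  Let $\tau>\omega$ and $\delta>0$. For every $m$, there is a derivation of weight at most
  $\delta m^3$ from the standard algorithm of size $m$ to a scheme of rank $O(m^\tau)$ without
  indeterminates. The implied constant depends on $K$, $\tau$, and~$\delta$.
\end{lemma}
\begin{proof}
  We may assume $\tau<3$. Choose $p\ge2$ such that a scheme $H$ of size $p$ and minimal rank has
  $|H|\le p^\tau$. By minimality, $H$ has no proportional terms.

  There is a derivation from the standard algorithm to~$H$. The argument follows the connectivity
  proof in~\cite[Thm.~9]{KM}; adding and removing terms with sum zero is also used in~\cite{MGLM}. Let
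  $A\ox B\ox X$ be the set of all terms on some line. It can be replaced by any $A\ox B\ox Y$ with the
  same sum. Indeed, let $z$ be the sum of $X\setminus Y$ and let $Z=\{P,Q,-z-P-Q\}$. Then we insert
  $(Y\setminus X)\cup Z$ and delete $(X\setminus Y)\cup Z$ on this line. Starting from $H$, replace the
  terms on every line of the third direction by the expansion of their sum in the basis~$c_{k,i}$.
  Then do the same for the second direction and for the first. Now the terms are multiples of
  different basis tensors, so we have reached the standard algorithm. All replacements can be
  reversed.

  Let $L$ be the weight of this derivation, and apply the block step recursively. For $m\ge p$, the
  weight $w(m)$ and the final rank $r(m)$ satisfy
  \[
    w(m)\le L(m/p)^3+p^\tau w(\lfloor m/p\rfloor),\qquad
    r(m)\le 3pm^2+p^\tau r(\lfloor m/p\rfloor),
  \]
  and $w(m)=0$ for $m<p$. Since $2<\tau<3$, we get $r(m)=O(m^\tau)$ and $w(m)\le Cm^3$ for some~$C$.
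  Finally, precede the recursion by one block step with the scheme $G$ of Lemma~\ref{lem:agg}. The rank
  is still $O(m^\tau)$, and the weight is at most $(6+3C)m^3/g$. This is at most $\delta m^3$ for
  large~$g$.
\end{proof}

\section{The Chain Reaction}\label{sec:chain}

From now on, indices start at zero and $T_0=[0,0,0]$. Let $U_m,V_m,W_m$ be spanned by the basis
vectors with indices in $\{0,\dots,m\}$, and let $E_m=U_m\ox V_m\ox W_m$. We first show that a small
tank can be filled by flips.

\begin{lemma}\label{lem:ignite}
  For all $m$ and $t$ there is a number $c$ with the following property. Let $F\subseteq E_m$ be a tank
  with $|F|\le t$ and $T_0\notin F$, let $n\ge m$, and let $N>n+c$. Then at most $c$ flips lead from the
  standard algorithm of size $N$ to a scheme whose terms in $E_n$ are exactly the terms of $F$ and the
  $[i,j,k]$ with $i,j,k\le n$.
\end{lemma}
\begin{proof}
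  By symmetry, it suffices to create the part $\{y_1,\dots,y_r\}\ox b_{0,0}\ox c_{0,0}$ of $F$ on the
  first axis without changing anything else in~$E_n$. We say that a term $A\ox B\ox\Gamma$
  \emph{carries the load} $x$ if it has been replaced by $x\ox B\ox\Gamma$ and $(A-x)\ox B\ox\Gamma$.

  Loads can be created in the standard algorithm of size two. We index it by $1,2$, omit tensor signs,
  and set $\bar a=a_{21}+a_{22}$, $\bar b=b_{12}-b_{22}$, $\hat b=b_{11}-\bar b$, and
  $\bar c=c_{12}+c_{21}+c_{22}$. The following ten flips are valid over every field. They are derived
  from Winograd's form of Strassen's algorithm.
  \[
  \begin{array}{c|l|l}
    \text{common factor}&\text{before}&\text{after}\\\hline
    c_{22}&a_{21}b_{12},\ \ a_{22}b_{22}&a_{21}\bar b,\ \ \bar ab_{22}\\
    c_{21}&a_{11}b_{12},\ \ a_{12}b_{22}&a_{11}\bar b,\ \ (a_{11}+a_{12})b_{22}\\
    a_{21}&b_{11}c_{12},\ \ \bar bc_{22}&\hat bc_{12},\ \ \bar b(c_{12}+c_{22})\\
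    b_{22}&\bar ac_{22},\ \ (a_{11}+a_{12})c_{21}&\bar a(c_{21}+c_{22}),\ \ (a_{11}+a_{12}-\bar a)c_{21}\\
    c_{12}&a_{21}\hat b,\ \ a_{22}b_{21}&\bar a\hat b,\ \ a_{22}(b_{21}-\hat b)\\
    \bar b&a_{11}c_{21},\ \ a_{21}(c_{12}+c_{22})&a_{11}\bar c,\ \ (a_{21}-a_{11})(c_{12}+c_{22})\\
    \bar a&\hat bc_{12},\ \ b_{22}(c_{21}+c_{22})&\hat b\bar c,\ \ (b_{22}-\hat b)(c_{21}+c_{22})\\
    \bar c&a_{11}\bar b,\ \ \bar a\hat b&a_{11}b_{11},\ \ (\bar a-a_{11})\hat b\\
    c_{11}&a_{11}b_{11},\ \ a_{12}b_{21}&a_{11}(b_{11}+b_{21}),\ \ (a_{12}-a_{11})b_{21}\\
    a_{11}&(b_{11}+b_{21})c_{11},\ \ b_{11}\bar c&b_{21}c_{11},\ \ b_{11}(c_{11}+\bar c)
  \end{array}
  \]
  In the end, $[1,2,1]$ carries the load $a_{11}$, and the scheme contains
  $T=a_{11}\ox b_{11}\ox(c_{11}+\bar c)$.

  Let $A\ox B\ox\Gamma$ carry the load $x$, and let $A'\ox B'\ox\Gamma$ be another term. Omitting
  $\Gamma$, the three terms are $xB$, $(A-x)B$, $A'B'$. Two flips \emph{pass} the load to the other
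  term:
  \[
    \to\ \{x(B+B'),\ (A-x)B,\ (A'-x)B'\}\ \to\ \{AB,\ xB',\ (A'-x)B'\}.
  \]
  Alternatively, two flips \emph{add} $\lambda A'$ to the load:
  \[
    \to\ \{(x+\lambda A')B,\ (A-x)B,\ A'(B'-\lambda B)\}\ \to\
    \{(x+\lambda A')B,\ (A-x-\lambda A')B,\ A'B'\}.
  \]
  The same works if the terms share the second factor instead of the third.

  Given $y\in U_m\setminus\{0\}$, take two unused indices $\alpha,\beta>n$, and apply the ten flips to
  the index pairs $(\alpha,\beta)$, $(\alpha,\beta)$, $(0,\beta)$. Then $[\alpha,\beta,0]$ carries
  $a_{\alpha,\alpha}$, and $T$ has the first two factors $a_{\alpha,\alpha}$ and $b_{\alpha,0}$. Pass
  the load along $[\alpha,0,0],\dots,[\alpha,m,0]$. While it is on $[\alpha,j,0]$, add multiples of
  the $a_{i,j}$ with the help of the terms $[i,j,0]$, $i\le m$, so that it finally becomes
  $a_{\alpha,\alpha}+y$. Pass it on via $[\alpha,\beta,0]$ and $[0,\beta,0]$ to $[0,\alpha,0]$, and
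  subtract $a_{\alpha,\alpha}$ with the help of~$T$. Now $[0,\alpha,0]$ carries~$y$.

  The terms stay nonzero and distinct during this process. The load is always a nonzero element of
  $U_m+\langle a_{\alpha,\alpha}\rangle$, and the first factor of its carrier is a basis vector outside
  this space. Moreover, every new term that is not just a restored one lies on a line
  $*\ox B\ox\Gamma$ in which the index $\alpha$ or $\beta$ occurs and which contains no terms besides
  those displayed.

  Prepare the loads $y_1,\dots,y_r$ in this way. Prepare two further loads $x,x'$ of the form
  $a_{\alpha,\alpha}$ by omitting the additions and the subtraction. Pass $x,x',y_1,\dots,y_r$ in this
  order to the first axis, each time to what remains of~$T_0$. Once $x$ and $x'$ have arrived, this
  remainder involves both of them, so it is nonzero and differs from all other terms. As
  $\sum_iy_i=0$, its first factor ends up as $a_{0,0}-x-x'$. Passing $x'$ and $x$ back restores~$T_0$.
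  All other changed terms lie outside~$E_n$. The numbers of flips and of indices used are bounded in
  terms of $m$ and~$t$.
\end{proof}

We can now prove the converse of Thm.~\ref{thm:upper}. One flip for each further index makes all
basis vectors accessible to Lemma~\ref{lem:learn}, and the tank is refilled whenever the range of
indices has doubled.

\begin{theorem}\label{thm:chain}
  Let $K$ be any field and let $\tau>\omega$. For every $N\ge1$, there is a path from the standard
  algorithm of size $N$ to a scheme of rank $O(N^\tau)$ that consists of at most $3N-2$ flips followed
  by reductions only. The implied constant depends on $K$ and~$\tau$.
\end{theorem}
\begin{proof}
  We use two absolute constants, to be fixed below: the parameter $g$ of Lemma~\ref{lem:agg} and a
  multiple $m_0$ of $q=3g^g$. Let $n\ge2m_0$ be a multiple of~$q$. We first work with the indices
  $0,\dots,n$ and construct the path backwards.

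  \emph{The flips.} For $k=m_0+1,\dots,n$ and $j=k\bmod2$, flip the terms $[0,j,k-1]$ and $[0,j,k]$ of
  the standard algorithm so that
  \begin{equation}\label{eq:link}
    a_{0,j}\ox b_{j,k-1}\ox(c_{k-1,0}+c_{k,0})
  \end{equation}
  appears. Do the same for the two cyclic shifts of the index triples. These $3(n-m_0)$ flips act on
  disjoint pairs of terms, all of which have the index $0$ and none of which has the index~$2$. Call
  the result~$S_{m_0}$. For a multiple $m$ of $q$ with $m_0<m\le n$, let $S_m$ arise from $S_{m_0}$ by
  cutting $\{1,\dots,m\}^3$ into cubes of size $q$ and replacing the standard algorithm by $G$ in each
  of them.

  \emph{The target.} As in the block step, $S_n$ consists of $|G|\le q^3$ copies of the standard
  algorithm of size $n/q$ and $O(n^2)$ other terms. Lemma~\ref{lem:fast} with $\delta=1/120$ gives a
  derivation of weight at most $n^3/120$ from $S_n$ to a scheme $S^*$ of rank $O(n^\tau)$, and it does
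  not touch~$T_0$. Call $m$ \emph{good} if there is a tank $F\subseteq E_m$ with $|F|\le m^3/4$ and
  $F\cap S_m=\emptyset$ such that reductions within $E_n$ lead from $S_m\cup F$ to~$S^*$. We apply
  Lemmas~\ref{lem:moves} and~\ref{lem:special} with all vectors known and $d=(n+1)^2$. If $m_0$ is
  large enough, they show that $n$ is good.

  \emph{Refilling the tank.} Let $m,m'$ be multiples of $q$ between $m_0$ and $n$ with
  $2m\le m'\le4m$, and suppose that $m'$ is good, with the tank~$F'$. We show that $m$ is good. As
  $S_m$ and $S_{m'}$ agree outside $E_{m'}$, we can work in $E_{m'}$ with the sets
  \[
    S=S_m\cap E_{m'},\qquad S'=(S_{m'}\cap E_{m'})\cup F'.
  \]

  We construct a derivation from $S$ to~$S'$. Apply Lemma~\ref{lem:agg} to all cubes in
  $\{1,\dots,m'\}^3$ that still contain the standard algorithm. This has weight at most $6m'^3/g$ and
  yields at least $\frac7{24}m'^3/g$ stacks in each direction. Instead of merging a stack
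  $A\ox B\ox\{c_1,\dots,c_g\}$, we can \emph{harvest} it. To this end, let $z=c_1+\dots+c_g$ and insert
  $A\ox B\ox\{z,R,-z-R\}$. The first new term is the one needed for~$G$. The other two form a bundle
  of size $g+2$ together with the stack. A shear of weight one adds $R'$ to every $c_l$ and $-gR'$
  to~$R$. Now all terms of the bundle involve new indeterminates, and two more shears carry it to the
  axis of its direction. A harvest thus has weight at most~$6$ and introduces two indeterminates.

  For each axis on which $F'$ has bundles, say with $t$ terms in total, harvest
  $\lfloor(t-3)/(g+2)\rfloor$ stacks of that direction. There are enough of them, because
  $t\le m'^3/4$. Insert a blank bundle with at most $g+4$ terms to make the number of new terms on
  the axis exactly~$t$. Merge all remaining stacks. Finally, on each axis, one shear turns the $t$ new
  terms into the $t$ terms of~$F'$, since both have the sum zero. The weight of this shear is at most
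  $(m'+1)^2$ plus the number of indeterminates on the axis. The whole derivation therefore has weight
  $O(m^3/g+m^2+g)$, with an absolute constant. By Lemma~\ref{lem:moves}, we have $S\xrightarrow{h}S'$
  with $h$ of the same order, provided that all of $U_{m'},V_{m'},W_{m'}$ are known.

  \emph{Learning.} Only $U_m,V_m,W_m$ need to be known in advance. Let $m<k\le m'$, and suppose that
  the basis vectors with indices below $k$ are known. Then we can learn $c_{k,0}$
  from~\eqref{eq:link}, and next $b_{2,k}$ from $[0,2,k]$. For $i,j<k$, we then learn $c_{k,i}$ from
  $[i,2,k]$, and $b_{j,k}$ from $[2,j,k]$. The cyclic shifts give all other basis vectors in which the
  index $k$ occurs once. Finally we learn $a_{k,k}$ from $[k,k,2]$, and likewise $b_{k,k}$ and
  $c_{k,k}$. All these terms are present in $S$, because apart from the flipped terms they have the
  index $2$ and the index $k>m$.

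  Applying Lemma~\ref{lem:learn} at most $3(m'+1)^2$ times, in reverse order, we obtain
  $S\xrightarrow{h}S'$ with respect to $U_m,V_m,W_m$, and still $h=O(m^3/g+m^2+g)$. We now fix first
  $g$ and then $m_0$ so large that for all $m\ge m_0$ we have $h\le m^3/4$ and
  \[
    \bigl((4m+1)^3+m^3\bigr)^3<2^{(m+1)^2-1}.
  \]
  Since $|S|\le(4m+1)^3$, Lemma~\ref{lem:special} shows that $m$ is good.

  \emph{Conclusion.} Let $2^\ell m_0\le n<2^{\ell+1}m_0$. Going down the sequence
  $n,2^{\ell-1}m_0,\dots,2m_0,m_0$, we find that $m_0$ is good, with some tank~$F$. Let $c$ be the
  number from Lemma~\ref{lem:ignite} for $m=m_0$ and $t=m_0^3/4$. For large $N$, take for $n$ the
  largest multiple of $q$ below $N-c$. Starting from the standard algorithm of size $N$, create $F$
  with at most $c$ flips, and then perform the $3(n-m_0)$ flips above. The latter create terms in
  $E_n$ outside $E_{m_0}$, so no terms coincide. We have used at most $c+3n\le3N-2$ flips. The terms in
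  $E_n$ now form $S_{m_0}\cup F$, and reductions turn them into~$S^*$. There are only $O(N^2)$ terms
  outside~$E_n$. For bounded $N$, the empty path will do.
\end{proof}

\begin{corollary}\label{cor:main}
  Over every field, $\sigma(3n-2)=n^3-n^{\omega+o(1)}$ and $\sigma(f)\sim f^3/27$. Moreover, for every
  $\tau>\omega$ and all $s\ge1$,
  \[
    s+3s^{1/3}+s^{(\omega-2)/3}-2\ \le\ D(s)\ \le\ s+3s^{1/3}+O\bigl(s^{(\tau-2)/3}\bigr).
  \]
\end{corollary}
\begin{proof}
  Thms.~\ref{thm:upper} and~\ref{thm:chain} give $n^\omega\le n^3-\sigma(3n-2)=O(n^\tau)$ for every
  $\tau>\omega$. As $\sigma$ is monotone and $\omega<3$, the first two claims follow.

  Let $\mu=s^{1/3}$. A path with $s$ reductions and $f$ flips has length $s+f$, and $f\ge1$ because the
  standard algorithm admits no reduction. For $\nu=(f+2)/3$, Thm.~\ref{thm:upper} gives $\mu\le\nu$ and
  \[
    \nu^\omega\le\nu^3-\mu^3\le3\nu^2(\nu-\mu).
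  \]
  Hence $f+2=3\nu\ge3\mu+\mu^{\omega-2}$. For the upper bound, we may assume that $\tau<3$ and that $s$
  is large. Let $N=\lceil\mu+C\mu^{\tau-2}\rceil$. Then $N^3\ge s+3C\mu^\tau$ and $N\le2\mu$. If the
  constant $C$ is large enough, the path of Thm.~\ref{thm:chain} therefore contains at least $s$
  reductions, and we stop after the $s$th.
\end{proof}

\section{Open questions}

The rarity of reductions along random walks is not forced by the graph: there are paths on which
almost every edge is a reduction. We do not know how much of this survives when only simple
reductions are admitted. The relations used in Lemma~\ref{lem:moves} can be long, and they are not
minimal. By Prop.~\ref{prop:merge}, relations between two terms are not enough.

\begin{question}
  Does $\sigma$ remain cubic if every reduction must use a minimal linear dependence? Does it remain
  cubic if every reduction may involve only a bounded number of terms?
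\end{question}

Thm.~\ref{thm:chain} attains the exponent, but it reaches only recursively built schemes. The cheap
derivation in Lemma~\ref{lem:fast} relies on this structure.

\begin{question}
  Can a scheme of size $n$ and minimal rank be reached from the standard algorithm with $O(n)$ flips?
\end{question}

Finally, our constants are far beyond the range of computations. A small example of a chain reaction
could show a search procedure what to look for.

\begin{question}
  What is the smallest $f$ with $\sigma(f)>f$? Is $D(1)=8$ over every field?
\end{question}

\end{document}
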